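# Obfuscation from Subexponential DLIN and Either 0/1 Sparse LPN Modulo p, or MinRank and a Local PRG

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct indistinguishability obfuscation (iO) from two assumptions, both with subexponential security. The first is DLIN in a bilinear group of prime order $p$. The second is sparse LPN with 0/1 coefficients modulo the same $p$: for some $\delta>0$ and some fixed family of matrices, $n^{1+\delta}$ sums of constantly many unknowns out of $n$, with noise rate $n^{-\delta}$, are pseudorandom. The obfuscator receives the matrices as advice. The constructions of Jain, Lin and Sahai (Eurocrypt 2022) and of Ragavan, Vafa and Vaikuntanathan (TCC 2024) each need three assumptions.

We also construct iO without LPN or LWE. It suffices to assume subexponential security of DLIN, of a polynomial-stretch generator in $\mathsf{NC}^0$, and of decisional MinRank over $\mathbb F_p$ with $n^\alpha$ random $n\times n$ matrices and rank $n^\beta$, for some $\alpha+8\beta<2$.

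Both constructions store data as linear measurements of rank-one matrices that share a common factor.

## 1 Introduction

We study what must be assumed, beyond bilinear maps, in order to obfuscate programs. A bilinear map evaluates quadratic polynomials on hidden data. Obfuscation requires stretching a short hidden seed into many pseudorandom bits and computing on them. Every construction from bilinear maps has to bridge this gap.

### 1.1 Earlier routes to iO from bilinear maps

Ananth, Jain and Sahai [4], Agrawal [1] and Lin and Matt [20] proposed to use weak generators that are quadratic over the integers. Barak, Hopkins, Jain, Kothari and Sahai [8] broke their quadratic candidates, some provably and some experimentally. They viewed the outputs as linear measurements of a rank-one real matrix, and recovered that matrix by semidefinite programming.

Their attack does not reach the cubic proposal of [4], in which part of the seed is published under an LWE mask. They asked whether such generators can be secure, and which expanding systems of constant-degree polynomials are hard.

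Jain, Lin and Sahai [16] obtained a provably secure generator with a masked seed by using LPN over $\mathbb F_p$ for the mask. The best published results we know in this line are:

- iO from DLIN, LPN over $\mathbb F_p$, and a polynomial-stretch generator in $\mathsf{NC}^0$ [17];
- iO from DLIN, LPN over $\mathbb F_p$, and sparse LPN over $\mathbb F_2$ [21].

In both, one assumption modulo the group order masks the seed, and a separate Boolean assumption stretches it. We show that a single assumption can do both jobs. We also show that the mask can come from low-rank recovery itself, once that problem is moved from $\mathbb R$ to $\mathbb F_p$.

### 1.2 Our Results

Let $\lambda$ be the security parameter. Let $p=p(\lambda)$, with $2^\lambda\le p\le 2^{\mathrm{poly}(\lambda)}$, be the prime order of a symmetric bilinear group, and put $\mathbb F=\mathbb F_p$. The symbol $\approx$ denotes subexponential indistinguishability (Section 3). In each assumption below, $n$ ranges over polynomially bounded functions $n(\lambda)\ge\lambda$.

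**Assumption 1 (0/1 sparse LPN modulo $p$).** *There are constants $K\in\mathbb N$ and $\delta\in(0,1)$, and 0/1 matrices $A_n$ with $n\lceil n^\delta\rceil$ rows, $n$ columns and $K$ ones per row, such that $A_nv+e\approx$ uniform. Here $v$ is uniform in $\mathbb F^n$, and each entry of $e$ is independently uniform in $\mathbb F$ with probability $n^{-\delta}$ and zero otherwise.*

**Theorem 1 (iO from two assumptions).** *Subexponential DLIN and Assumption 1 imply iO for all polynomial-size circuits, by an obfuscator that takes the matrices $A_n$ as advice.*

**Assumption 2 (MinRank modulo $p$).** *There are constants $\alpha,\beta>0$ with $\alpha+8\beta<2$ such that, for $\kappa=\lfloor n^\alpha\rfloor$,*
$$\Big(M_1,\dots,M_\kappa,\ \sum_l v_lM_l+E\Big)\approx\text{uniform}.$$
*Here the $M_l\in\mathbb F^{n\times n}$ and $v\in\mathbb F^\kappa$ are uniform, and $E$ is a uniform $n\times n$ matrix of rank $\lfloor n^\beta\rfloor$.*

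**Assumption 3 (Local generator).** *For some $\delta>0$ there are $\mathsf{NC}^0$ maps from $n$ bits to $n^{1+\delta}$ bits whose output on a uniform input is $\approx$ uniform.*

**Theorem 2 (iO from MinRank).** *Subexponential DLIN and Assumptions 2 and 3 imply iO for all polynomial-size circuits, by an obfuscator that takes the generator's circuits as advice.*

In either theorem, no advice is needed if the matrices or circuits can be computed efficiently.

**On the sparse assumption.** For $K=3$, Assumption 1 concerns noisy values of $v_i+v_j+v_k$. This is Alekhnovich's problem [2] with the modulus $2$ replaced by $p$. Sparse noisy equations over large moduli are studied in [5,7,12]. Decreasing $\delta$ only weakens the assumption.

A random sparse matrix is conjectured to work with probability $1-o(1)$ when $\delta$ is small. It has two equal rows with inverse-polynomial probability, which is why we fix the matrices, just as Assumption 3 fixes a circuit. Our proof uses the 0/1 coefficients and does not cover the variant with random nonzero coefficients.

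**On MinRank.** Assumption 2 concerns one unstructured random instance. The problem is easy when $\alpha+\beta\le1$. For $\alpha+\beta>1$, the known attacks [19,9] take superpolynomial time; see the survey in [11]. One admissible choice is $\alpha=1$, $\beta=1/9$. Chatterjee, Mu and Vasudevan [11] recently built public-key encryption from MinRank over $\mathbb F_2$. We know of no earlier construction of iO from MinRank.

## 2 Our techniques

We follow the outline of [17]. It suffices to build functional encryption whose encryption circuit is polynomially smaller than the circuit being evaluated. From DLIN, one can evaluate polynomials that have constant degree in a public vector $P$ and degree two in a secret vector. As in [17], we cut the computation into $T$ small pieces and garble each piece with its own seed.

**A common factor.** We store the input and seed of piece $\tau$ as linear measurements of a rank-one matrix $y_\tau z^\top$. The measurements are determined by $P$. The *hint* $y_\tau$ is very short, and the *key* $z$ is common to all pieces.

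A degree-$D$ polynomial in the stored data is then bilinear in the $D$-th tensor powers of $(1,y_\tau)$ and $(1,z)$. The first power is small. The second is large, but we pay for it only once.

This replaces the correction of sparse errors in [16,17]. Under Assumption 1 we mask the data $\lambda$ times, and the hint points to a copy with no noise. Under Assumption 2 the hint is a kernel vector of a low-rank matrix. In both cases the cost of encryption is independent of the number of monomials evaluated.

**Bits from sums modulo $p$.** The leading bit of $v_i+v_j+v_k \bmod p$ is usually determined by $O(\log n)$ leading bits of each term. If these are stored as a few one-hot vectors, the bit becomes a polynomial of constant degree. It has many monomials, which we can now afford.

The difficulty is that a carry occasionally makes this bit wrong. Checking every output for such an error would use up all the savings in encryption time. We therefore leave the errors in place, and treat any piece that might contain one as fully exposed. Secret sharing makes the exposure of a few random pieces harmless.

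## 3 Preliminaries

We write $X\approx Y$ if, for some $c>0$ and all large $\lambda$, circuits of size $2^{\lambda^c}$ distinguish $X$ from $Y$ with advantage at most $2^{-\lambda^c}$. A probability bounded by $2^{-\lambda^c}$ is *tiny*. When a statement ranges over polynomially bounded size parameters, one $c$ must work for all of them. Polynomial-size reductions and polynomially many hybrids preserve this notion.

We ignore the tiny error of sampling field elements and other simple distributions from bits. "For large $m$" means for all polynomially bounded $m\ge\lambda^C$, where $C$ is a sufficiently large constant. For matrices, $\langle A,B\rangle=\mathrm{tr}(A^\top B)$.

We use three known results.

**Fact 1 (Partially hiding functional encryption [15,13,22], as used in [17]).** *Assume subexponential DLIN. For every constant $D'$ there is a public-key functional encryption scheme for polynomials $g(P,S)$ over $\mathbb F$ of degree at most $D'$ in $P$ and at most two in $S$, such that:*

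- *encryption has circuit size $(|P|+|S|)\,\mathrm{poly}(\lambda)$;*
- *decryption returns $g(P,S)$ whenever this value is $0$ or $1$;*
- *for any fixed $(P,S)$ and polynomially many $g_j$, the public key, the keys for the $g_j$ and an encryption of $(P,S)$ can be efficiently simulated, up to $\approx$, from $P$, the $g_j$ and the values $g_j(P,S)$.*

**Fact 2 (Local garbling [6]).** *Suppose there is a subexponentially secure pseudorandom generator in $\mathsf{NC}^1$, of any stretch. Then every circuit $U$ of size $s$ has an efficiently constructible encoding $\widehat U(x;r)$ such that:*

- *the output and $r$ have length $s\cdot\mathrm{poly}(\lambda)$;*
- *each output bit depends on at most four bits of $(x,r)$;*
- *$U(x)$ can always be efficiently decoded from $\widehat U(x;r)$;*
- *for uniform $r$, $\widehat U(x;r)$ can be efficiently simulated from $U(x)$, up to $\approx$.*

The same hypothesis gives subexponentially secure pseudorandom functions (PRFs).

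**Fact 3 (Bootstrapping [10]; see also [3]).** *Assume subexponentially secure PRFs. Suppose there is a perfectly correct, single-key, public-key functional encryption scheme for circuits with $\nu$ inputs and size $s$, such that:*

- *encryption has circuit size $s^{1-\Omega(1)}\mathrm{poly}(\lambda,\nu)$;*
- *$(\mathsf{pk},\mathsf{sk}_C,\mathsf{Enc}(x))\approx(\mathsf{pk},\mathsf{sk}_C,\mathsf{Enc}(x'))$ whenever $C(x)=C(x')$.*

*Then iO exists for all polynomial-size circuits.*

### 3.1 Flawed generators and bilinear encodings

Our first object is a generator that may fail with inverse-polynomial probability, in the spirit of [4,20].

**Definition 1 (Flawed generator).** *A flawed generator has constants $d\in\mathbb N$ and $\varepsilon\in(0,1/2]$. For large $m$, it provides a seed sampler of circuit size at most $m^{1-\varepsilon}$ and a degree-$d$ polynomial map $G$ over $\mathbb F$, such that:*

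1. *$G(\sigma)\in\{0,1\}^m$ for every seed $\sigma$ the sampler can output.*
2. *The sampler's output is within tiny statistical distance of a random seed $\sigma$ whose probability space contains an event $\mathsf{Good}$ of probability at least $1-m^{-\varepsilon}$. Conditioned on $\mathsf{Good}$, we have $G(\sigma)\approx$ uniform.*

The sampler does not have to recognize $\mathsf{Good}$.

Our second object takes the place of the preprocessed polynomial encodings of [17].

**Definition 2 (Bilinear encoding).** *Bilinear encodings exist if for every $\theta>0$ there is a constant $b$ with the following property. For every constant $a$, large $t$, and $T\le t^a$, a randomized circuit of size $Tt^{1+\theta}+t^b$ maps $x_1,\dots,x_T\in\mathbb F^t$ to vectors $P,y_1,\dots,y_T,z$ over $\mathbb F$, such that:*

1. *$|y_\tau|\le t^\theta$ and $|z|\le t^b$.*
2. *The circuit aborts with tiny probability. Otherwise $x_\tau=\mathsf{Dec}_\tau(P,y_\tau,z)$ for all $\tau$, where $\mathsf{Dec}_\tau$ is a fixed polynomial map that has constant degree in $P$ and is bilinear in $(y_\tau,z)$.*
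3. *The distributions of $P$ on any two inputs are indistinguishable.*

It is essential that $b$ does not depend on $a$. In both definitions, the circuits and polynomials must be constructible in polynomial time from the advice.

## 4 Flawed Generators from Sparse Sums

**Lemma 1.** *Assumption 1 implies a flawed generator, and a subexponentially secure pseudorandom generator in $\mathsf{NC}^1$.*

*Proof.* Given $m$, let $n=\lceil m^{1/(1+\delta)}\rceil$ and $\eta=n^{-\delta}$, so that $\eta m\le n$. Let $A$ consist of the first $m$ rows of $A_n$. Let $B$ be a power of two with $m^2\le B<2m^2$.

Identify $\mathbb F$ with $\{0,\dots,p-1\}$, and let $\mathrm{top}(w)$ be $1$ if $w>p/2$ and $0$ otherwise. For $v\in\mathbb F^n$ define
$$\hat v_i=\lfloor Bv_i/p\rfloor,\qquad c_j=(A\hat v)_j \bmod B,\qquad g_j=\mathbf 1[c_j\ge B/2].$$
The generator outputs the bits $g_j\oplus f_j$. Here $v$ is uniform, and the $f_j$ are independent bits that equal $1$ with probability $\eta/2$.

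**The seed.** To sample the support of $f$, draw a Poisson number with mean $-m\ln(1-\eta/2)\le n$, and then that many uniform positions in $[m]$. Each position appears independently with probability $\eta/2$. Capping the number at $2n$ causes a tiny error. Use a sorting network to replace repeated positions by a dummy value, and pad the list to length $2n$ with dummies. This takes a circuit of size $n\cdot\mathrm{poly}(\lambda)$.

The seed stores this list and $\hat v$, a total of $3n$ numbers below $2m^2$. Write each number with $J$ digits in base $\lceil(2m^2)^{1/J}\rceil$, and store each digit as a one-hot vector. The sampler has size $nm^{2/J}\mathrm{poly}(\lambda)$. For a large constant $J$, a small constant $\varepsilon$ and large $m$, this is at most $m^{1-\varepsilon}$.

**The degree.** The indicator that a stored number has a given value is a product of $J$ seed entries. The bit $g_j$ depends on $K$ stored numbers, so it has degree at most $KJ$. The bit $f_j$ is the sum, over the list, of the indicators of the value $j$, so it has degree $J$. Hence
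$$G_j=g_j+f_j-2g_jf_j$$
has degree at most $(K+1)J$. It is a bit on every possible seed.

**The good event.** Let $w=Av+e$ as in Assumption 1, and let $N$ be the set of rows selected to receive noise. Put $f_j=\mathrm{top}(w_j)\oplus g_j$ for $j\in N$, and $f_j=0$ otherwise. Given $v$ and $N$, the entries $w_j$ for $j\in N$ are independent and uniform. So $(v,f)$ is within distance $m/p$ of the distribution above.

Call $w_j$ *safe* if the real number $Bw_j/p$, reduced modulo $B/2$, is at least $K$. Let $\mathsf{Good}$ be the event that every $w_j$ is safe.

For $j\notin N$ we have
$$Bw_j/p\equiv c_j+\phi_j\pmod B,$$
where $\phi_j\in[0,K)$ is a sum of $K$ fractional parts. If $w_j$ is safe, subtracting $\phi_j$ does not cross a multiple of $B/2$, so $g_j=\mathrm{top}(w_j)$. Thus, on $\mathsf{Good}$, we have $G_j=\mathrm{top}(w_j)$ for every $j$, including $j\in N$.

A uniform field element is unsafe with probability at most $2K/B+2/p$. Since $w\approx$ uniform and safety is efficiently testable, $\mathsf{Good}$ fails with probability $O(K/m)\le m^{-\varepsilon}$.

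For the same reason, $w$ conditioned on $\mathsf{Good}$ is indistinguishable from a vector of independent uniform safe elements. The top bits of such a vector are independent and have bias $O(1/p)$. This verifies Definition 1.

**A generator in $\mathsf{NC}^1$.** Use the same coins, but output the exact values $\mathrm{top}((Av)_j)\oplus f_j$. This string is within tiny distance of $(\mathrm{top}(w_j))_j$, so it is pseudorandom. It uses $n\cdot\mathrm{poly}(\lambda)<m$ coins when $m$ is a large fixed power of $\lambda$.

The Poisson number is obtained by comparing a random integer with fixed thresholds, and each $f_j$ is an OR of equality tests. These operations, addition, and reduction modulo a fixed integer are all in $\mathsf{NC}^1$. ∎

## 5 Constructing Bilinear Encodings

### 5.1 From sparse sums

**Lemma 2.** *Assumption 1 implies that bilinear encodings exist.*

*Proof.* Let $n=\lceil t^{2/\delta}\rceil$, so the noise rate is at most $t^{-2}$.

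**Expanding a secret.** Start from a uniform $v\in\mathbb F^n$. Compute $A_nv+e$ and cut it into $\lceil n^\delta\rceil\ge t^2$ vectors of length $n$. Apply the same step to each of them, with fresh noise, and continue for $h=\lceil a\rceil+1$ levels. Keep the first $Tt$ entries of the last level, grouped as $\mu_1,\dots,\mu_T\in\mathbb F^t$.

If we compute only the nodes of this tree that are needed, the circuit has size $O(Tt+hn^{1+\delta})\,\mathrm{poly}(\lambda)$. A hybrid argument over the nodes, starting at the root, shows that $(\mu_1,\dots,\mu_T)\approx$ uniform.

Without noise, the same computation would give $L_\tau v$ in place of $\mu_\tau$, for a fixed matrix $L_\tau$. Each entry of $\mu_\tau$ depends on at most $hK^h$ noise entries. Therefore, for large $t$,
$$\Pr[\mu_\tau\ne L_\tau v]\le t\cdot hK^h\cdot t^{-2}\le 1/2.$$

**The encoding.** Run $\lambda$ independent expansions, with roots $v^1,\dots,v^\lambda$ and outputs $\mu^i_\tau$. Set
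$$P_{\tau,i}=x_\tau+\mu_\tau^i,\qquad z=(z_0,v^1,\dots,v^\lambda),\quad z_0=1.$$
Also run each expansion without noise. For each $\tau$, find an $i$ with $\mu^i_\tau=L_\tau v^i$, and let $y_\tau\in\mathbb F^\lambda$ be the $i$-th unit vector. Abort if there is no such $i$ for some $\tau$, which has probability at most $T2^{-\lambda}$. Then
$$x_\tau=\sum_{i=1}^{\lambda}y_{\tau,i}\,\big(z_0P_{\tau,i}-L_\tau v^i\big),$$
which is bilinear in $(y_\tau,z)$.

The vector $P$ is pseudorandom for every input. For large $t$, all size bounds hold with $b=2/\delta+3$. ∎

### 5.2 From MinRank

We first turn one MinRank instance into arbitrarily many smaller ones with the same solution. The blockwise inner product that we use, its rank bound, and the idea of proving its pseudorandomness by duality are due to [11], who work over $\mathbb F_2$. We give a full proof over $\mathbb F$.

For a tuple of matrices $C=(C_0,\dots,C_\kappa)$, write $C(z)=\sum_l z_lC_l$.

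**Lemma 3.** *Under Assumption 2 there is a constant $\gamma>0$ with the following property. For large $n$ there are integers $\kappa,\ell,u\le\mathrm{poly}(n)$ with $u\ge n^\gamma\ell$, and two randomized circuits of size $\mathrm{poly}(n)$:*

- *$\mathsf{Setup}$ outputs $M$ and $z\in\mathbb F^{\kappa+1}$ with $z_0=1$.*
- *$\mathsf{Sample}(M)$ outputs a tuple $C$ of $\kappa+1$ matrices of size $u\times\ell$ with $\mathrm{rank}\,C(z)<\ell$.*

*Any polynomial number of samples from the same $M$ are jointly $\approx$ uniform.*

*Proof.* **Parameters.** For a constant $\varphi>0$, set
$$u=\lceil n^\varphi\rceil,\quad N=un,\quad \kappa=\lfloor N^\alpha\rfloor,\quad r=\lfloor N^\beta\rfloor,\quad r'=\lfloor n^\beta\rfloor,\quad \ell=rr'+1.$$
We choose $\varphi$ so that
$$\varphi>(2+\varphi)\beta\qquad\text{and}\qquad \varphi+(2+\varphi)\beta+(1+\varphi)\alpha<2.$$
At $\varphi=2\beta/(1-\beta)$ the first relation is an equality. The second becomes $\alpha+\alpha\beta+6\beta<2$, which follows from $\alpha+8\beta<2$. So a slightly larger $\varphi$ satisfies both.

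For large $n$, the first inequality gives $u\ge n^\gamma\ell$ for some $\gamma>0$. The second gives
$$u\ell(\kappa+1)\le n^2-n^\alpha-\lambda. \tag{5.1}$$

**The circuits.** $\mathsf{Setup}$ draws uniform $M_1,\dots,M_\kappa\in\mathbb F^{N\times N}$, a uniform $v\in\mathbb F^\kappa$, and a uniform $E$ of rank $r$. It sets $M_0=E-\sum_{l\ge1}v_lM_l$ and $z=(1,v)$. Thus $M(z)=E$.

Divide each $M_l$ into $n\times n$ blocks $M_l^{ij}$. $\mathsf{Sample}$ draws independent uniform $n\times r'$ matrices $U_1,\dots,U_u,V_1,\dots,V_\ell$ of full column rank, and outputs
$$C_l[i,j]=\langle M_l^{ij},U_iV_j^\top\rangle\qquad(i\le u,\ j\le\ell).$$

**Rank.** Write $E=FW^\top$, where $F$ and $W$ have $r$ columns and row blocks $F_i$ and $W_j$. Then
$$C(z)[i,j]=\langle F_iW_j^\top,U_iV_j^\top\rangle=\langle F_i^\top U_i,\ W_j^\top V_j\rangle.$$
This is an inner product in dimension $rr'$ between a vector depending on $i$ and a vector depending on $j$. Hence $\mathrm{rank}\,C(z)\le rr'<\ell$.

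**Measurements of one matrix.** Let $X$ be a uniform $n\times n$ matrix of rank $r'$. We claim that $u\ell(\kappa+1)$ uniform matrices $H$, together with the values $\langle H,X\rangle$, are $\approx$ uniform.

Take a challenge $(M'_1,\dots,M'_{\lfloor n^\alpha\rfloor},Y)$ for Assumption 2 in dimension $n$. Draw the matrices $H$ independently from the space orthogonal to all the $M'_l$, and output them with the values $\langle H,Y\rangle$.

By (5.1), except with tiny probability, the $M'_l$ are linearly independent and so are the $H$'s. Conditioned on this, symmetry under invertible linear maps of $\mathbb F^{n^2}$ shows that the $H$'s form a uniform linearly independent tuple. Such a tuple is within tiny distance of uniform.

If $Y=\sum_l v'_lM'_l+X$, the values are $\langle H,X\rangle$, with $X$ independent of the $H$'s. If $Y$ is uniform, the values are uniform. This proves the claim.

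**Pseudorandomness of the samples.** By Assumption 2 in dimension $N$, we may replace $M$ by a uniform tuple. Since $\mathsf{Sample}$ uses only $M$, a hybrid argument reduces the lemma to showing
$$(M,\mathsf{Sample}(M))\approx(M,\text{uniform})\qquad\text{for uniform }M.$$

Index the matrices in the claim as $H_l^{ij}$. Draw independent uniform invertible $n\times n$ matrices $Q_i$ and $R_j$, and put
$$M_l^{ij}=Q_i^{-\top}H_l^{ij}R_j^{-1}.$$
Fill the blocks with $j>\ell$ uniformly. Then $M$ is uniform and independent of $X$ and of all $Q_i,R_j$. Writing $X=UV^\top$ with $U,V\in\mathbb F^{n\times r'}$, we get
$$\langle H_l^{ij},X\rangle=\big\langle M_l^{ij},(Q_iU)(R_jV)^\top\big\rangle.$$
The matrices $Q_iU$ and $R_jV$ are independent and uniform of full column rank. So the true measurements are distributed as $\mathsf{Sample}(M)$, and the claim finishes the proof. ∎

**Lemma 4.** *Assumption 2 implies that bilinear encodings exist.*

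*Proof.* Apply Lemma 3 with $n=\lceil t^{\theta'}\rceil$, where $\theta'>0$ is a small constant depending on $\theta$.

**One block.** To store $w\in\mathbb F^u$, draw a sample $C$. Multiply all its matrices on the right by one uniform invertible $\ell\times\ell$ matrix. This sends a fixed nonzero kernel vector of $C(z)$ to a uniform nonzero vector. Hence, except with probability $1/p$, Gaussian elimination finds $y$ with $C(z)y=0$ and $y_1=1$. Abort if it does not.

Now add $w$ to the first column of $C_0$, and publish the resulting tuple $C'$. Since $z_0=y_1=1$, we have
$$C'(z)\,y=w.$$

**Storing the hints.** Cut $x_\tau$ into blocks of length $u$, padding with zeros, and store each block in this way. The concatenated hints have length at most $tn^{-\gamma}+\ell$. Store that vector in the same way under a second, independent setup.

Continue for $h=\lceil 1/(\gamma\theta')\rceil$ levels, using the same keys $z^1,\dots,z^h$ for every $\tau$. Let $y_\tau$ be the last vector of hints, which has length at most $2\ell+1$. Let $P$ contain all published tuples. Then
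$$x_\tau=B_{\tau,1}(z^1)\,B_{\tau,2}(z^2)\cdots B_{\tau,h}(z^h)\,y_\tau.$$
Here $B_{\tau,j}(z^j)$ is block diagonal with blocks $C'(z^j)$, after deleting the padding rows. This expression has degree $h$ in $P$, and it is bilinear in $y_\tau$ and
$$z=z^1\otimes\dots\otimes z^h.$$

The circuit has size $Tt\cdot\mathrm{poly}(n)+(\kappa+1)^h\mathrm{poly}(\lambda)$. Choose $\theta'$ small enough that both the factor $\mathrm{poly}(n)$ and $2\ell+1$ are at most $t^\theta$. The second term, and $|z|$, are at most $t^b$ for a constant $b$ that does not depend on $T$.

**Hiding.** Ignore the tiny probability of aborting. Replace the published tuples by uniform ones, one level at a time, from level $h$ down to level $1$.

At level $j$, the later levels are already uniform, so the hints of level $j$ are no longer needed. The vectors stored at level $j$ depend only on the input and on the earlier levels, which a reduction can generate itself. Lemma 3 therefore lets us replace the samples of level $j$ by uniform tuples. These remain uniform after the multiplication and the addition. At the end, $P$ is uniform. ∎

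## 6 From Generators and Encodings to Obfuscation

### 6.1 Tolerating exposed pieces

The next lemma cuts a computation into small pieces, a few of which may be exposed. The sharing among tuples of virtual parties follows the functional encryption combiners and amplifiers of [18,14].

**Lemma 5.** *Under the hypothesis of Fact 2, there is a polynomial $q=q(\lambda,\nu)$ such that the following holds for all polynomially bounded $s$ and $k$.*

*A randomized circuit $\mathsf{Share}$ of size $kq$ maps $x\in\{0,1\}^\nu$ to strings $w_\tau$ of length at most $q$, arranged in $k$ groups of $\lambda^4$ strings. For each circuit $C$ of size $s$, one can efficiently construct circuits $U_\tau$ of size $\lceil s/k\rceil q$ such that:*

1. *$C(x)$ can always be efficiently decoded from the values $U_\tau(w_\tau)$.*
2. *If $L$ contains fewer than $\lambda/4$ indices from each group, then the strings $(w_\tau)_{\tau\in L}$ and all values $U_\tau(w_\tau)$ can be jointly simulated from $L$ and $C(x)$, up to $\approx$.*

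*Proof.* **Splitting.** Draw a PRF key $\rho$ and let $\bar x=(x,\rho)$. Let $F(\bar x)$ be the encoding $\widehat C(x;r)$ of Fact 2, with the $j$-th bit of $r$ set to $\mathsf{PRF}_\rho(j)$. Then $F(\bar x)$ determines $C(x)$ and can be simulated from it.

The string $F(\bar x)$ has $s\cdot\mathrm{poly}(\lambda)$ bits, each computable by a circuit of size $\mathrm{poly}(\lambda)$. Divide them into $k$ parts $F_1,\dots,F_k$, each of circuit size $\lceil s/k\rceil\mathrm{poly}(\lambda,\nu)$.

**Sharing.** For each part $F_i$, do the following with fresh randomness. Write $\bar x=\bar x_1\oplus\dots\oplus\bar x_\lambda$ with random shares. Draw PRF keys $\rho_1,\dots,\rho_\lambda$, which generate strings $r_1,\dots,r_\lambda$, and put $r=\bigoplus_jr_j$.

Each bit of $\widehat F_i(\bar x;r)$ has degree at most four over $\mathbb F_2$. Expanding its monomials gives
$$\widehat F_i(\bar x;r)=\bigoplus_{I\in[\lambda]^4}h_I,$$
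where $h_I$ depends only on the pairs $(\bar x_j,r_j)$ for which $j$ occurs in $I$.

For every unordered pair of distinct tuples $I,I'$, draw a PRF key, which generates a pad $\pi_{II'}=\pi_{I'I}$. The string $w_{i,I}$ consists of the pairs $(\bar x_j,\rho_j)$ for $j$ in $I$, and the keys of all pads involving $I$. The circuit $U_{i,I}$ outputs
$$h_I\oplus\bigoplus_{I'\ne I}\pi_{II'}.$$
The outputs in group $i$ add up to $\widehat F_i(\bar x;r)$, which proves item 1. The size bounds follow because each output bit needs $\mathrm{poly}(\lambda)$ PRF calls. Note that $\mathsf{Share}$ does not depend on $C$.

**Simulation.** Fix a group $i$. Fewer than $\lambda/4$ of its tuples are exposed, so some $j^*\in[\lambda]$ occurs in none of them. We make three changes.

1. Replace the pads between unexposed tuples by uniform strings. The unexposed outputs are now uniform subject to their sum. So the view of this group can be sampled from its exposed strings and $\widehat F_i(\bar x;r)$.
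2. The key $\rho_{j^*}$ is now used only to generate $r_{j^*}$. Replace $r_{j^*}$ by a uniform string. Then $r$ is uniform and independent of the exposed strings.
3. Replace $\widehat F_i(\bar x;r)$ by its simulation from $F_i(\bar x)$.

The exposed strings omit $\bar x_{j^*}$, so they are independent of $\bar x$. After treating all groups, the view can be sampled from $F(\bar x)$, which we simulate from $C(x)$. ∎

### 6.2 The functional encryption scheme

**Theorem 3.** *Assume subexponential DLIN and a subexponentially secure pseudorandom generator in $\mathsf{NC}^1$. If a flawed generator and bilinear encodings exist over $\mathbb F$, then iO exists for all polynomial-size circuits.*

*Proof.* We build the scheme required by Fact 3.

**Parameters.** Let $d,\varepsilon$ be the constants of the flawed generator. Put $D=4d$ and $\theta=\varepsilon/D$. Let $b$ be the constant that Definition 2 gives for $\theta$, and let $a=\lceil bD\rceil$.

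Enlarge the polynomial $q$ of Lemma 5 so that each encoding $\widehat U_\tau$ uses at most $\lceil s/k\rceil q$ random bits. For a sufficiently large constant $C_0$, set
$$m=\max\Big\{\big\lceil(2sq)^{1/(a+1)}\big\rceil,\ (\lambda\nu)^{C_0}\Big\},\quad k=m^a,\quad T=\lambda^4k,\quad t=2\lceil m^{1-\varepsilon}\rceil.$$
Then $m$ and $t$ are large, and
$$q\le m^{1-\varepsilon}/2,\qquad \lceil s/k\rceil q\le m,\qquad m^{-\varepsilon}\le\frac1{2\lambda^4},\qquad T\le t^{2a+2}.$$

**Setup and encryption.** Setup is that of Fact 1. To encrypt $x$:

1. Compute $(w_1,\dots,w_T)\leftarrow\mathsf{Share}(x)$.
2. Sample independent seeds $\sigma_1,\dots,\sigma_T$ for output length $m$.
3. Pad $x_\tau=(w_\tau,\sigma_\tau)$ to length $t$. Encode these vectors as $(P,y_1,\dots,y_T,z)$.
4. Put $Y_\tau=(1,y_\tau)^{\otimes D}$ and $Z=(1,z)^{\otimes D}$.
5. Encrypt $P$ and $S=(Y_1,\dots,Y_T,Z)$ using Fact 1.

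If the encoding aborts, output $x$ in the clear. This has tiny probability and keeps correctness perfect.

**Keys and decryption.** Given $C$, consider the strings
$$o_\tau=\widehat U_\tau\big(w_\tau;G(\sigma_\tau)\big).$$
Each bit of $o_\tau$ depends on at most four bits of $(w_\tau,G(\sigma_\tau))$. It is therefore a polynomial of degree at most $D$ in $x_\tau$.

Substitute $x_\tau=\mathsf{Dec}_\tau(P,y_\tau,z)$. The result has constant degree in $P$, and degree at most $D$ in each of $y_\tau$ and $z$. So it can be written as a polynomial that has constant degree in $P$ and is bilinear in $(Y_\tau,Z)$.

The key for $C$ consists of the keys of Fact 1 for all these polynomials. Decryption recovers each $o_\tau$, then each $U_\tau(w_\tau)$, and then $C(x)$.

**Size of encryption.** Steps 1 and 2 have size $O(Tt)$. Step 3 has size $Tt^{1+\theta}+t^b$, which also bounds $|P|$. Step 4 uses $O(Tt^{\theta D}+t^{bD})$ field operations, which also bounds $|S|$.

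We have $\theta D\le1$ and $t^{bD}=O(m^a)=O(T)$. Since $\theta\le\varepsilon$, we also have $t^{1+\theta}=O(m^{1-\varepsilon^2})$. Including step 5, the total size is at most
$$Tt^{1+\theta}\mathrm{poly}(\lambda)\ \le\ m^{a+1-\varepsilon^2}\mathrm{poly}(\lambda)\ \le\ s^{1-\varepsilon^2/(a+1)}\,\mathrm{poly}(\lambda,\nu).$$

**Security.** Let $C(x)=C(x')$. Starting from an encryption of either input, we change the adversary's view as follows.

First, use Fact 1 to simulate the public key, the functional key and the ciphertext from $P$ and the strings $o_\tau$.

Second, replace $P$ by the public part of an encoding of zeros. Hiding holds for every fixed $(x_1,\dots,x_T)$, so it holds in the presence of the $o_\tau$. The seeds now occur only inside the $o_\tau$.

Third, replace the seeds by independent copies of the random seed in Definition 1. Let $L$ be the set of $\tau$ for which $\mathsf{Good}$ fails. Each index lies in $L$ independently with probability at most $1/(2\lambda^4)$. The probability that some group has at least $\lambda/4$ indices in $L$ is at most
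$$k\binom{\lambda^4}{\lceil\lambda/4\rceil}(2\lambda^4)^{-\lceil\lambda/4\rceil}\le k\,2^{-\lambda/4},$$
which is tiny. Fix any other value of $L$, and fix the seeds $\sigma_\tau$ for $\tau\in L$. These choices are independent of the input and of the shares.

Finally, the seeds with $\tau\notin L$ are independent, each conditioned on $\mathsf{Good}$. Replace each corresponding $G(\sigma_\tau)$ by a uniform string. Then replace $o_\tau$ by its simulation from $U_\tau(w_\tau)$.

The view is now an efficient randomized function of $(w_\tau)_{\tau\in L}$ and the values $U_\tau(w_\tau)$. By Lemma 5, it is indistinguishable for $x$ and $x'$.

The underlying assumptions are used only in dimensions at least $\lambda$, so the security exponent does not depend on $s$. Fact 3 now gives iO. ∎

*Proof (of Theorem 1).* Lemmas 1 and 2 supply the two generators and the encodings required by Theorem 3. ∎

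*Proof (of Theorem 2).* Lemma 4 supplies the encodings. The generator of Assumption 3 lies in $\mathsf{NC}^1$. Each of its output bits depends on constantly many seed bits, so it has constant degree over $\mathbb F$. It is therefore also a flawed generator, with a uniform seed and with $\mathsf{Good}$ always true. Apply Theorem 3. ∎

## 7 Comparison with the Cubic Assumption

The cubic assumption discussed in [8] asks for a generator that is quadratic in secret variables and linear in variables published under an LWE mask. Our constructions keep the first feature and have security reductions. They differ in three ways: the public variables occur with larger constant degree, the mask is not LWE, and the secret hints are correlated with the mask. Our results therefore neither prove nor refute the cubic assumption itself.

We do not know whether Theorem 1 holds for sparse equations with random coefficients, or whether the local generator can be removed from Theorem 2. By Theorem 3, the main missing ingredient in each case is a flawed generator.

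## References

1. Agrawal, S.: New methods for indistinguishability obfuscation: Bootstrapping and instantiation. ePrint 2018/633.
2. Alekhnovich, M.: More on average case vs approximation complexity. FOCS (2003).
3. Ananth, P., Jain, A.: Indistinguishability obfuscation from compact functional encryption. CRYPTO (2015).
4. Ananth, P., Jain, A., Sahai, A.: Indistinguishability obfuscation without multilinear maps: iO from LWE, bilinear maps, and weak pseudorandomness. ePrint 2018/615.
5. Applebaum, B., Damgård, I., Ishai, Y., Nielsen, M., Zichron, L.: Secure arithmetic computation with constant computational overhead. CRYPTO (2017).
6. Applebaum, B., Ishai, Y., Kushilevitz, E.: Computationally private randomizing polynomials and their applications. Computational Complexity 15(2) (2006).
7. Bangachev, K., Bresler, G., Tiegel, S., Vaikuntanathan, V.: Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.
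8. Barak, B., Hopkins, S.B., Jain, A., Kothari, P., Sahai, A.: Sum-of-squares meets program obfuscation, revisited. EUROCRYPT (2019).
9. Bardet, M., et al.: Improvements of algebraic attacks for solving the rank decoding and MinRank problems. ASIACRYPT (2020).
10. Bitansky, N., Vaikuntanathan, V.: Indistinguishability obfuscation from functional encryption. J. ACM 65(6) (2018).
11. Chatterjee, R., Mu, C., Vasudevan, P.N.: Public-key encryption from the MinRank problem. arXiv:2510.03752.
12. Dao, Q., Ishai, Y., Jain, A., Lin, H.: Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN. CRYPTO (2023).
13. Gay, R., Jain, A., Lin, H., Sahai, A.: Indistinguishability obfuscation from simple-to-state hard problems. EUROCRYPT (2021).
14. Jain, A., Korb, A., Manohar, N., Sahai, A.: Amplifying the security of functional encryption, unconditionally. CRYPTO (2020).
15. Jain, A., Lin, H., Matt, C., Sahai, A.: How to leverage hardness of constant-degree expanding polynomials over $\mathbb R$ to build iO. EUROCRYPT (2019).
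16. Jain, A., Lin, H., Sahai, A.: Indistinguishability obfuscation from well-founded assumptions. STOC (2021).
17. Jain, A., Lin, H., Sahai, A.: Indistinguishability obfuscation from LPN over $\mathbb F_p$, DLIN, and PRGs in $\mathsf{NC}^0$. EUROCRYPT (2022).
18. Jain, A., Manohar, N., Sahai, A.: Combiners for functional encryption, unconditionally. EUROCRYPT (2020).
19. Kipnis, A., Shamir, A.: Cryptanalysis of the HFE public key cryptosystem by relinearization. CRYPTO (1999).
20. Lin, H., Matt, C.: Pseudo flawed-smudging generators and their application to indistinguishability obfuscation. ePrint 2018/646.
21. Ragavan, S., Vafa, N., Vaikuntanathan, V.: Indistinguishability obfuscation from bilinear maps and LPN variants. TCC (2024).
22. Wee, H.: Functional encryption for quadratic functions from $k$-Lin, revisited. TCC (2020).
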